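\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\def\ep{\varepsilon}

\begin{document}
\centerline{\bf\large A SHORT PROOF OF THE LOG-LEVEL COMPARISON}
\centerline{\bf\large PRINCIPLE FOR $L_2$-SMALL BALL PROBABILITIES}
\bigskip

{\it\footnotesize Nazarov showed that Gaussian processes with equivalent
eigenvalue counting functions have the same logarithmic $L_2$-small ball
asymptotics, under a growth condition on the integrated counting function.
We give a short proof under the same assumptions. It uses a supporting line
of the small ball function and Markov's inequality, and needs no exact small
ball asymptotics.}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Small ball probabilities in a Hilbert norm are usually found by comparing the
given process with a simpler one. This note concerns the theorem that
justifies such a comparison on the logarithmic scale.

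Let $X$ be a centered Gaussian random element of $L_2(\Omega,\mu)$ whose
covariance operator has infinitely many positive eigenvalues $\lambda_n$.
Then $\sum_n\lambda_n<\infty$, and the Karhunen--Lo\`eve expansion gives
$$\|X\|_\mu^2\overset{d}{=}S:=\sum_{n=1}^\infty\lambda_n\xi_n^2,\eqno(1.1)$$
with independent standard normal $\xi_n$. So the behavior of
${\bf P}\{\|X\|_\mu\le\ep\}$ as $\ep\to0$ is that of ${\bf P}\{S\le r\}$ for
$r=\ep^2$.

An exact but implicit asymptotic formula for this probability was found by
Sytaya \cite{S} and extended to more general series by Lifshits \cite{Lf}.
The survey \cite{NP} describes the history of the subject. The eigenvalues are
seldom known exactly, so one needs to know how far they may be perturbed. For
exact asymptotics there is the following theorem of Li \cite{Li}, as refined
in \cite{GHLT}. We quote it only as background.\medskip

{\bf Proposition 1}. {\it If $(\lambda_n)$ and $(\widetilde\lambda_n)$ are
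positive, non-increasing and summable, and
$\prod_n(\lambda_n/\widetilde\lambda_n)$ converges to ${\cal P}\in(0,\infty)$,
then}
$${\bf P}\Big\{\sum_{n=1}^\infty\widetilde\lambda_n\xi_n^2\le r\Big\}\sim
\sqrt{\cal P}\;{\bf P}\Big\{\sum_{n=1}^\infty\lambda_n\xi_n^2\le r\Big\},
\qquad r\to0.\eqno(1.2)$$

Much less is required for the {\bf logarithmic} asymptotics; see \cite{NN},
\cite{GL} and \cite{KNN}. Nazarov \cite[Theorem 1]{Na} proved a comparison
principle that involves only the {\bf counting function} and its integral,
$${\cal N}(\lambda)=\#\{n:\lambda_n>\lambda\},\qquad
{\cal M}(x)=\int\limits_0^x{\cal N}(\lambda)\,d\lambda
=\sum_{n=1}^\infty\min\{\lambda_n,x\}.\eqno(1.3)$$
Throughout, a tilde marks the objects built from
$(\widetilde\lambda_n)$.\medskip

{\bf Theorem 1} (Nazarov). {\it Assume that the sequences $(\lambda_n)$ and
$(\widetilde\lambda_n)$ are positive and summable, that
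$$\liminf_{x\to0}\frac{{\cal M}(hx)}{{\cal M}(x)}>1\qquad
\mbox{for every}\quad h>1,\eqno(1.4)$$
and that
$$\widetilde{\cal N}(\lambda)\sim{\cal N}(\lambda),\qquad\lambda\to0.
\eqno(1.5)$$
Then}
$$\ln{\bf P}\Big\{\sum_{n=1}^\infty\widetilde\lambda_n\xi_n^2\le r\Big\}\sim
\ln{\bf P}\Big\{\sum_{n=1}^\infty\lambda_n\xi_n^2\le r\Big\},\qquad r\to0.
\eqno(1.6)$$

The only earlier proof of this statement known to us is the original one. It
starts from the exact asymptotics of \cite{Lf} and introduces a saddle point
for each of the two series. It then shows that the two saddle points are
equivalent, by estimating derivatives of the log-Laplace transforms, and
finally compares the exponents at these points.

The proof below needs none of these steps. The function
$-\ln{\bf P}\{S\le r\}$ is convex. If $-u$ is its slope at $r$, a one-line
estimate shows that the exponential Markov inequality with parameter $u$ is
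almost an equality. Two more applications of Markov's inequality, at the
same radius $r$, give (1.6).\medskip

{\bf Remark 1}. We use (1.4) only for $h=2$, and (1.5) only through its
consequence $\widetilde{\cal M}\sim{\cal M}$. The theorem is false without
(1.4), see \cite[Remark 2]{Na}. In the preprint version of \cite{Na} the
inequality in the definition of ${\cal N}$ is reversed by a misprint.\medskip

{\bf Remark 2}. The tools are classical, and our contribution is the way they
are combined. The convexity comes from Pr\'ekopa's theorem \cite{Pr}.
Estimating a Laplace integral through the maximum of its integrand, as in
(2.5), is a standard device in Tauberian theory of exponential type; see
\cite[\S4.12]{BGT}, and \cite{KK} for the role of convex duality in that
theory. Formula (2.2) is a variant of the integration by parts that \cite{Na}
applies to the derivative of the log-Laplace transform.\medskip

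Theorem 1 is proved in \S2. In \S3 we use the same estimates to recover the
application given in \cite{Na}, which concerns slowly varying counting
functions.

\section{Proof of Theorem 1}

For $r,u>0$ put
$$\Phi(r)=-\ln{\bf P}\{S\le r\},\qquad
\Lambda(u)=-\ln{\bf E}e^{-uS}=\frac12\sum_{n=1}^\infty\ln(1+2u\lambda_n).$$
The function $\Lambda$ is finite and increases to infinity. The function
$\Phi$ is positive, with $\Phi(0+)=\infty$ and $\Phi(\infty)=0$. It is finite,
because a sufficiently remote tail of (1.1) and the preceding partial sum are
independent, and each is at most $r/2$ with positive probability. Markov's
inequality for $e^{-uS}$ reads
$$\Lambda(u)\le\Phi(r)+ur,\qquad r,u>0.\eqno(2.1)$$

We recall that Gaussian measure is log-concave \cite{Pr}. (Remark 4 contains
a direct proof of the consequence we need.)\medskip

{\bf Proposition 2}. {\it Let $\gamma$ be the standard Gaussian measure on
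$\mathbb R^m$. For compact convex sets $K_1,K_2$ and $0<\theta<1$,}
$$\gamma\big(\theta K_1+(1-\theta)K_2\big)\ge
\gamma(K_1)^\theta\,\gamma(K_2)^{1-\theta}.$$

The ellipsoids $E_r=\{x:\sum_{n\le m}\lambda_nx_n^2\le r\}$ satisfy
$\theta E_r+(1-\theta)E_s\subset E_{\theta r+(1-\theta)s}$. Applying
Proposition 2 to them and letting $m\to\infty$, we see that $\Phi$ is
convex.\medskip

{\bf Step 1. The assumptions in terms of $\Lambda$}. We have
$$\Lambda(u)=\int\limits_0^\infty{\cal M}(x)\,\frac{2u^2\,dx}{(1+2ux)^2}.
\eqno(2.2)$$
By (1.3) it suffices to check this for a single eigenvalue $\lambda$. In that
case both sides vanish at $\lambda=0$ and have derivative $u/(1+2u\lambda)$
in $\lambda$.

The part of (2.2) over $x>\delta$ is at most
$\frac1{2\delta}\sum_n\lambda_n$ for all $u$. So, for any two positive
summable sequences, an inequality ${\cal M}_1\ge c{\cal M}_2$ near zero
implies $\Lambda_1\ge c\Lambda_2-O(1)$. Since $\Lambda_2(u)\to\infty$, we get
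$$\liminf_{u\to\infty}\frac{\Lambda_1(u)}{\Lambda_2(u)}\ge
\liminf_{x\to0}\frac{{\cal M}_1(x)}{{\cal M}_2(x)}.\eqno(2.3)$$

Integrating (1.5) gives $\widetilde{\cal M}\sim{\cal M}$ at zero. Apply (2.3)
to $(\lambda_n)$ and $(\widetilde\lambda_n)$ in both orders. Then apply it to
$(\lambda_n/2)$ and $(\lambda_n)$; the functions corresponding to
$(\lambda_n/2)$ are $\Lambda(u/2)$ and ${\cal M}(2x)/2$. In view of (1.4),
there is $q>1$ such that
$$\widetilde\Lambda(u)\sim\Lambda(u)\quad\mbox{as }u\to\infty,\qquad
2\Lambda(u/2)\ge q\Lambda(u)\quad\mbox{for large }u.\eqno(2.4)$$

{\bf Step 2. The supporting line}. Given $r>0$, let $s\mapsto A-us$ be a
supporting line of $\Phi$ at $r$. Thus $A=\Phi(r)+ur$, and $u>0$ because
$\Phi(r)>\Phi(\infty)$. For every $s>0$ we have $\Phi(s)+us\ge\max\{A,us\}$,
whence
$$e^{-\Lambda(u)}=u\int\limits_0^\infty e^{-\Phi(s)-us}\,ds\le
\int\limits_0^\infty e^{-\max\{A,t\}}\,dt=(1+A)e^{-A}.\eqno(2.5)$$
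Together with (2.1), this gives $A-\ln(1+A)\le\Lambda(u)\le A$. As $r\to0$,
we have $A\ge\Phi(r)\to\infty$. Therefore $\Lambda(u)\sim A$, and in
particular $u\to\infty$.\medskip

{\bf Step 3. Comparison}. Let $r\to0$, with $u$ and $A$ as in Step 2. By
(2.1) at the point $u/2$ and by (2.4),
$$\Phi(r)+A=2\Phi(r)+ur\ge2\Lambda(u/2)\ge(q+o(1))A.$$
Since $q>1$, it follows that $A=O(\Phi(r))$. Now use (2.1) for the second
sequence, together with $\widetilde\Lambda(u)\sim\Lambda(u)\sim A$:
$$\widetilde\Phi(r)\ge\widetilde\Lambda(u)-ur=A-ur+o(A)=(1+o(1))\,\Phi(r).
\eqno(2.6)$$
Since $\widetilde{\cal M}\sim{\cal M}$, the second sequence also satisfies
(1.4). We may therefore interchange the two sequences, and
$\widetilde\Phi(r)\sim\Phi(r)$ follows.\hfill$\square$\medskip

{\bf Remark 3}. Formula (2.6) with $\widetilde\lambda_n=\lambda_n$, combined
with (2.1), shows that under (1.4)
$$\Phi(r)\sim\sup_{v>0}\big(\Lambda(v)-vr\big),\qquad r\to0.\eqno(2.7)$$
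This is the relation that \cite{Na} extracts from the exact
asymptotics.\medskip

{\bf Remark 4}. Proposition 2 can be replaced by the following
one-dimensional argument, whose idea goes back to Henstock and Macbeath
\cite{HM}. The functions
$F_m(r)={\bf P}\{\sum_{n\le m}\lambda_n\xi_n^2\le r\}$ are positive,
continuous and non-decreasing for $r>0$, and $F_0\equiv1$. Suppose that
$F_{m-1}$ is log-concave. Then so is
$$g(r,x)=(2\pi)^{-1/2}e^{-x^2/2}F_{m-1}(r-\lambda_mx^2)$$
on the convex domain $\lambda_mx^2<r$, and its integral in $x$ is $F_m(r)$.
Given $r_1,r_2>0$, let $x_i(t)$, $0<t<1$, be the quantile function of the
density $g(r_i,\cdot)/F_m(r_i)$, so that $g(r_i,x_i)x_i'=F_m(r_i)$. Put
$r=(r_1+r_2)/2$ and $x=(x_1+x_2)/2$. Then
$$F_m(r)\ge\int\limits_0^1g(r,x)x'\,dt\ge
\int\limits_0^1\sqrt{g(r_1,x_1)g(r_2,x_2)}\sqrt{x_1'x_2'}\,dt
=\sqrt{F_m(r_1)F_m(r_2)}.$$
By induction every $F_m$ is log-concave, so $\Phi=-\lim_m\ln F_m$ is convex.

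\section{Examples}

Smooth covariances often lead to counting functions that are slowly varying at
zero, that is, ${\cal N}(tx)\sim{\cal N}(x)$ as $x\to0$ for each $t>0$. For
them (2.7) gives the formula of \cite[Theorem 2]{Na}.\medskip

{\bf Theorem 2} (Nazarov). {\it Let the counting function of a positive
sequence $(\lambda_n)$ be equivalent at zero to a slowly varying function
$\varphi$, locally integrable on $(0,1]$. If $u=u(r)\to\infty$ is chosen so
that $\varphi(1/u)/(2u)\sim r$ as $r\to0$, then}
$$\ln{\bf P}\Big\{\sum_{n=1}^\infty\lambda_n\xi_n^2\le r\Big\}\sim
-\frac12\int\limits_{1/u}^1\varphi(z)\,\frac{dz}z,\qquad r\to0.\eqno(3.1)$$

{\bf Proof}. For small $x$ we have ${\cal N}(x/2)\le\sqrt2\,{\cal N}(x)$.
Iteration and monotonicity give
${\cal N}(tx)/{\cal N}(x)\le\max\{1,\sqrt{2/t}\}$ for such $x$ and all $t>0$.
Hence $(\lambda_n)$ is summable. Dominated convergence shows that
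${\cal M}(x)\sim x{\cal N}(x)$, which implies (1.4), and also that
$$v\Lambda'(v)=\sum_{n=1}^\infty\frac{v\lambda_n}{1+2v\lambda_n}
=\int\limits_0^\infty\frac{{\cal N}(t/v)\,dt}{(1+2t)^2}
\sim\frac{\varphi(1/v)}2,\qquad v\to\infty.\eqno(3.2)$$
Dividing (3.2) by $v$ and integrating, we see that (3.1) amounts to
$\Phi(r)\sim\Lambda(u)$.

The function $v\Lambda'(v)$ is increasing and slowly varying. So, for every
$K>1$,
$$\Lambda(u)\ge\int\limits_{u/K}^u\Lambda'(v)\,dv\ge
(\ln K+o(1))\,u\Lambda'(u).$$
Thus $ur\sim u\Lambda'(u)=o(\Lambda(u))$. Next, $\Lambda$ is concave and
$\Lambda'(2u)\sim r/2$, so for small $r$ the function $\Lambda(v)-vr$
decreases on $v\ge2u$. Consequently,
$$\Lambda(u)-ur\le\sup_{v>0}\big(\Lambda(v)-vr\big)\le\Lambda(2u)\le
\Lambda(u)+u\Lambda'(u).$$
Both ends are equivalent to $\Lambda(u)$, and (2.7) completes the
proof.\hfill$\square$\medskip

For instance, let ${\cal N}(\lambda)\sim c\ln^\beta(1/\lambda)$ with
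$c,\beta>0$. Taking $u=\frac c{2r}\ln^\beta(1/r)$ and $r=\ep^2$, we obtain
$$\ln{\bf P}\{\|X\|_\mu\le\ep\}\sim-\frac{2^\beta c}{\beta+1}\,
\ln^{\beta+1}\frac1\ep,\qquad\ep\to0.\eqno(3.3)$$
Stationary processes on a finite interval with spectral density
$\exp(-C|\xi|^\alpha)$, where $C>0$ and $0<\alpha\le1$, are of this type, with
$\beta=1/\alpha$. This follows from the results of Widom \cite{W}; the
constants $c$ are given in \cite[\S3]{Na}.

\end{document}
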